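# Soft Factorizations of Multimaps and the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

**Abstract** A multimap is soft at a point if its contingent and limiting coderivatives coincide there. Li, Penot and Xue proved that softness passes to compositions, with an exact chain rule, when the intermediate space $Y$ is finite dimensional, the resolvent is lower semicontinuous with a linear rate and a qualification condition holds. We determine which closed multimaps between finite dimensional spaces are obtained when $Y$ is an infinite dimensional Banach space. The factors must be closed and everywhere soft, satisfy the usual chain inclusion for limiting coderivatives, and have a resolvent with a locally Lipschitz selection. If $Y$ has the Radon–Nikodým property, one obtains exactly the multimaps whose limiting normals are almost everywhere orthogonal to every Lipschitz curve. Among locally Lipschitz functions, these are the path differentiable ones. If $Y$ fails this property, one obtains every closed multimap.

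**Keywords** Coderivative · Contingent cone · Path differentiability · Radon–Nikodým property · Resolvent · Soft multimap

**Mathematics Subject Classifications (2020)** 49J53 · 49J52 · 46B22

## 1 Introduction

Chain rules for set-valued mappings (multimaps) are usually inclusions. Regularity assumptions turn them into equalities, and they are most useful when the composition inherits them. In infinite dimensional spaces several notions of regularity have to be distinguished [9, 15]. Softness asks that the limiting coderivative be the contingent one, and Fréchet softness that it be the Fréchet one.

Both notions are treated in [13, Corollary 45], for a composition $H=G\circ F$ of multimaps $F:X\rightrightarrows Y$ and $G:Y\rightrightarrows Z$. The hypotheses are a qualification condition and a linear rate of lower semicontinuity for the resolvent $C(x,z):=F(x)\cap G^{-1}(z)$. Fréchet softness then passes to $H$ whatever $Y$ is, while softness is shown to do so when $Y$ is finite dimensional. Later work has weakened the assumption on the resolvent in finite dimensional chain rules [3, 4]. A Hilbert space valued Lipschitz curve in [14, Example 1.35] shows that coderivatives can degenerate at a single point when $Y$ is infinite dimensional. Such an example does not tell how much regularity $H$ must retain when its factors are soft everywhere.

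We answer this question for finite dimensional $X$ and $Z$, assuming that the resolvent has a locally Lipschitz selection and that the usual chain inclusion holds. Exactly three classes of closed multimaps occur. A finite dimensional $Y$ with $\dim Y\ge\dim Z$ produces the soft multimaps, by [13]. An infinite dimensional $Y$ with the Radon–Nikodým property (RNP), such as $\ell_2$, produces the multimaps we call pathwise soft. A space without the RNP, such as the Asplund space $c_0$, produces all closed multimaps. In our constructions $G$ is linear and the resolvent is single-valued and Lipschitz, so these stronger assumptions would not improve the conclusion.

For locally Lipschitz functions, the middle class is the class of path differentiable functions [7], which goes back to [8, 17]. We thus get a representation of these functions as coordinates of everywhere soft maps into a Hilbert space. Its proof adapts the width functions of Alberti, Csörnyei and Preiss [1] (see also [2]) to a prescribed field of subspaces.

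For the last class, it is classical that a space without the RNP contains a nowhere differentiable Lipschitz curve [5, Chap. 5]. We need more: at every point, the difference quotients must have no cluster point at all. We construct such a curve from a lemma of Huff and Morris [12].

The two constructions are carried out for sets in Sections 3 and 4. They are applied to multimaps in Section 5.

## 2 Preliminaries

Multimaps are identified with their graphs. Throughout, $Y$ is a real Banach space and $W:=\mathbb R^d$ has the Euclidean norm $|\cdot|$ and closed unit ball $B$. Open and closed balls are written $B(w,r)$ and $B[w,r]$. Products carry the sum norm.

**Definition 1** Let $S$ be a closed subset of a Banach space and let $s\in S$. The contingent cone $T(S,s)$ consists of the norm limits of sequences $(s_n-s)/t_n$ with $s_n\in S$ and $t_n\to0_+$. Its polar cone is $N(S,s)$. For $\varepsilon\ge0$, the set $N_F^\varepsilon(S,s)$ consists of the $s^*$ such that
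$$\langle s^*,s'-s\rangle\le\varepsilon\|s'-s\|+o(\|s'-s\|)\qquad(s'\in S).$$
The limiting normal cone $N_L(S,s)$ consists of the weak* limits of sequences $s_n^*\in N_F^{\varepsilon_n}(S,s_n)$ with $\varepsilon_n\to0$ and $s_n\to s$ in $S$. The set $S$ is *soft* at $s$ if $N_L(S,s)=N(S,s)$.

For a multimap $F$, one writes $x^*\in D^*F(x,y)(y^*)$ when $(x^*,-y^*)\in N(F,(x,y))$. The limiting coderivative $D_L^*F$ is defined in the same way from $N_L$. Thus $F$ is soft at a point when these two coderivatives agree there [13, 15].

We use three facts about a closed set $E\subset W$ [16, Chap. 6]. One has $N(E,w)\subset N_L(E,w)$. The graph of $N_L(E,\cdot)$ is closed. If $u$ is in the polar of $N_L(E,w)$, then for all sequences $w_n\to w$ in $E$ and $t_n\to0_+$ there are $u_n\to u$ with $w_n+t_nu_n\in E$.

**Definition 2** A closed set $E\subset W$ is *pathwise soft* if, for every Lipschitz curve $\gamma:[0,1]\to W$ and almost every $t\in\gamma^{-1}(E)$, the vector $\gamma'(t)$ is orthogonal to $N_L(E,\gamma(t))$.

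*Example* All but countably many points of a subset of $\mathbb R$ are two-sided accumulation points of it. Hence $\pm\gamma'(t)\in T(E,\gamma(t))$ almost everywhere on $\gamma^{-1}(E)$, and everywhere soft sets are pathwise soft. The same remark applies to the strata of a Whitney stratification, to which limiting normals are orthogonal [6]. So closed semialgebraic sets are pathwise soft.

*Example* Let $h:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\partial_Ch$. The limiting normals to its graph at $(x,h(x))$ have the same span as $\partial_Ch(x)\times\{-1\}$. Two Lipschitz curves have the same derivative almost everywhere on the set where they agree. Hence the graph is pathwise soft if, and only if, for every Lipschitz curve $\xi$ and almost every $t$,
$$(h\circ\xi)'(t)=\langle v,\xi'(t)\rangle\qquad\forall v\in\partial_Ch(\xi(t)).$$
This is the path differentiability of $h$.

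The space $Y$ has the RNP if, and only if, every Lipschitz map $\mathbb R\to Y$ is differentiable almost everywhere. Equivalently, every nonempty closed bounded convex subset of $Y$ has slices of arbitrarily small diameter [5, Chap. 5]. The next two lemmas are known, and we include their short proofs.

**Lemma 3** *If $Y$ is infinite dimensional, there is a biorthogonal system $(y_k,y_k^*)$ such that $\|y_k\|\le3$ and $(y_k^*)$ is weak\* null.*

*Proof* By the Josefson–Nissenzweig theorem [10, Chap. XII], there is a weak* null sequence $(\psi_m)$ of unit functionals. Suppose $k$ pairs have been chosen, and let $V$ be the span of $y_1^*,\dots,y_k^*$. If $d(\psi_m,V)\le a$ along a subsequence, then nearest points in $V$ cluster at some $\psi$. One has $\|\psi\|\le a$ by weak* lower semicontinuity of the norm, whence $1\le2a$.

For large $m$ we can therefore pick $y_{k+1}\in\bigcap_{i\le k}\ker y_i^*$ with $\|y_{k+1}\|\le3$ and $\psi_m(y_{k+1})=1$. Set $y^*_{k+1}:=\psi_m-\sum_{i\le k}\psi_m(y_i)y_i^*$, taking $m>k$ so large that the sum has norm less than $1/(k+1)$. □

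**Lemma 4** (after [12]) *If $Y$ fails the RNP, there are $\delta>0$ and a nonempty subset $\Gamma$ of its unit ball such that, for every finite dimensional subspace $V$,*
$$\Gamma\subset\overline{\operatorname{co}}\,\{z\in\Gamma:d(z,V)\ge\delta\}.$$

*Proof* Take $\Gamma$ closed and convex, with all slices of diameter greater than $8\delta$. If the inclusion fails, separation gives an open slice contained in $\{d(\cdot,V)<\delta\}$. The corresponding slice of the weak* closure $\widetilde\Gamma\subset Y^{**}$ is covered by finitely many closed balls of radius $2\delta$, and it contains an extreme point $e$ of $\widetilde\Gamma$. Removing the balls that miss $e$ leaves a relative weak* neighborhood of $e$ of diameter at most $8\delta$. By Choquet's lemma, weak* open slices form a base of neighborhoods of $e$ in $\widetilde\Gamma$. So $\Gamma$ has a slice of diameter at most $8\delta$, a contradiction. □

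Given a closed set $E\subset W$ and a Lipschitz map $f:W\to Y$, we call
$$E_f:=\{(w,f(w)):w\in E\}$$
a *lifting* of $E$. If $(u,y)\in T(E_f,(w,f(w)))$, then $y$ is a cluster point of $(f(w+tu)-f(w))/t$ as $t\to0_+$. Normals will be produced by the following consequence of the triangle inequality.

**Lemma 5** *Let $b\in W$ and $\varepsilon\ge0$. If $a$ is a local maximizer on $E$ of $w^*+y^*\circ f-\varepsilon|\cdot-b|$, then $(w^*,y^*)\in N_F^\varepsilon(E_f,(a,f(a)))$.*

## 3 Liftings of Pathwise Soft Sets

In this section $Y$ is any infinite dimensional Banach space, $(y_k,y_k^*)$ is as in Lemma 3, and $E\subset W$ is pathwise soft. For $w\in E$, let $D(w)$ be the symmetric convex hull of $N_L(E,w)\cap B$. Put $D(w):=\{0\}$ for $w\notin E$, and $L(w):=D(w)^\perp$ for all $w$. Then $D$ has a closed graph, and every Lipschitz curve $\gamma$ satisfies
$$\gamma'(t)\in L(\gamma(t))\quad\text{a.e.}\tag{1}$$

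We shall build a map which, at each $w$, is strictly differentiable along $L(w)$ and has no tangent in any other direction. We start with small functions having prescribed gradients.

**Lemma 6** *Let $K\subset W$ be nonempty and compact, and let $Q$ be a compact convex set meeting $L(w)^\perp$ for all $w\in K$. For every $\varepsilon>0$ there is $\omega\in C^1(W)$ such that $|\omega|\le\varepsilon$,*
$$\nabla\omega\in[0,1]Q+\varepsilon B\ \text{ on }W,\qquad\nabla\omega\in Q+\varepsilon B\ \text{ on }K.$$

*Proof* Put $\chi_j:=\min\{1,(2-j\,d(\cdot,K))_+\}$ and
$$q_j(w,u):=\min\{\lambda\langle p,u\rangle:p\in Q,\ \chi_j(w)\le\lambda\le1\}.$$
These functions are continuous and decrease with $j$. They are concave and positively homogeneous in $u$. Let $m_j\ge0$ be the supremum of $\int_0^1q_j(\gamma,\gamma')$ over all 1-Lipschitz curves.

We claim that $m_j\to0$. Otherwise there are $a>0$ and 1-Lipschitz curves $\gamma_j$ with $\int q_j(\gamma_j,\gamma_j')\ge a$. These curves meet the bounded set $\{\chi_1>0\}$. Along a subsequence, $\gamma_j\to\gamma$ uniformly and $\gamma_j'\to\gamma'$ weakly in $L^2$. For fixed $i$, the functional $v\mapsto\int q_i(\gamma,v)$ is concave and continuous, hence weakly upper semicontinuous. Since $\chi_i\circ\gamma_j\to\chi_i\circ\gamma$ uniformly,
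$$\int q_i(\gamma,\gamma')\ge\limsup_j\int q_i(\gamma_j,\gamma_j')\ge a.$$
If $\gamma(t)\notin K$, then $q_i(\gamma(t),\gamma'(t))\le0$ for large $i$. The same inequality holds almost everywhere on $\gamma^{-1}(K)$, by (1) and the assumption on $Q$. Dominated convergence gives a contradiction.

Fix $j$ with $m_j\le\varepsilon$. Let $\omega(w)$ be the supremum of $\int(q_j(\gamma,\gamma')-\varepsilon|\gamma'|)$ over the polygonal paths ending at $w$. A path of length $\ell$ splits into at most $\ell+1$ paths of length at most one, so its integral is at most $(\ell+1)m_j-\varepsilon\ell$. Thus $0\le\omega\le\varepsilon$. Appending a segment to a path gives
$$\omega(w+u)-\omega(w)\ge\min\{\langle p,u\rangle:p\in[0,1]Q+\varepsilon B\}.$$
Here $[0,1]Q$ can be replaced with $Q$ if the segment lies in $\{\chi_j=1\}$. So $\omega$ is Lipschitz, the first inclusion holds almost everywhere, and the second one holds almost everywhere on a neighborhood of $K$. Both sets are convex, so a mollification of $\omega$ has the required properties. □

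**Definition 7** A Lipschitz map $f$ from $W$ to a Banach space is *adapted* if the limit
$$f'(w)u:=\lim_{w'\to w,\ t\to0_+}\frac{f(w'+tu)-f(w')}{t}$$
exists for all $w\in W$ and $u\in L(w)$.

Since $w'$ is allowed to move, $f'(w)$ is linear on $L(w)$. Adapted maps form a vector space which is closed for the Lipschitz seminorm.

**Proposition 8** *Let $K\subset W$ be closed, let $M>0$, and let $\sigma:K\to W$ satisfy $\sigma(w)\in MD(w)$. There is a bounded adapted map $f$, with values in the closed span of the $y_k$, with the following property. If $\sigma$ is continuous at $w\in K$, there are integers $k(t)\to\infty$ such that, for $|u|=1$,*
$$\Big\langle y^*_{k(t)-1}+y^*_{k(t)},\frac{f(w+tu)-f(w)}t\Big\rangle\to\langle\sigma(w),u\rangle\qquad(t\to0_+).\tag{2}$$

*Proof* Put $\varepsilon_k:=2^{-k}$. Let $\Omega_k$ be the set of points having a neighborhood $U$ with $\operatorname{diam}\sigma(K\cap U)<\varepsilon_k$. These sets are open, decrease with $k$, and contain $W\setminus K$.

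We construct inductively $(M+1)$-Lipschitz functions $\omega_k$, $k\ge1$, which are $C^1$ on $\Omega_k$ and zero elsewhere. Given $\omega_k$, let $\rho_k(w)$ be the supremum of the $r\in[0,\varepsilon_k]$ such that
$$B(w,r)\subset\Omega_k,\qquad\operatorname{diam}\nabla\omega_k(B(w,r))\le\varepsilon_k.$$
The function $\rho_k$ is 1-Lipschitz, and positive on $\Omega_k$. Put $\rho_0:=1$. We require:

(a) $|\omega_k|\le\varepsilon_k\rho_{k-1}$, and $\omega_k=0$ where $d(\cdot,K)\ge\varepsilon_k$;

(b) $|\nabla\omega_k-\sigma|\le2\varepsilon_k$ on $K\cap\Omega_k$;

(c) $\nabla\omega_k\in[0,1]\nabla\omega_{k-1}+8\varepsilon_kB$ on $\Omega_k$, if $k\ge2$;

(d) if $\bar w\notin\Omega_k$ and $u\in L(\bar w)$, then $\langle\nabla\omega_k(w),u\rangle\to0$ as $w\to\bar w$ in $\Omega_k$.

*Construction of $\omega_k$.* Let $\delta_k:=\min\{\rho_{k-1},d(\cdot,W\setminus\Omega_k)\}$. Around each $a\in\Omega_k$ take an open ball of radius at most $\delta_k(a)/2$, on whose intersection with $K$ the oscillation of $\sigma$ is less than $\varepsilon_k$. If $a\notin K$, take it disjoint from $K$. Choose a locally finite smooth partition of unity $(\theta_i)_{i\ge1}$ on $\Omega_k$, each $\theta_i$ having compact support in one of these balls, say $B_i$.

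Keep only the indices for which $\operatorname{supp}\theta_i$ meets $K$. The center $a_i$ of $B_i$ then lies in $K$. Apply Lemma 6 to $K\cap\operatorname{supp}\theta_i$ and $Q_i:=\overline{\operatorname{co}}\,\sigma(K\cap B_i)$, with an accuracy $\alpha_i$ satisfying
$$\alpha_i(1+\|\nabla\theta_i\|_\infty)\le2^{-i}\varepsilon_k\min_{\operatorname{supp}\theta_i}\delta_k.$$
This gives functions $\omega^i$. Set $\omega_k:=\sum_i\theta_i\omega^i$ on $\Omega_k$ and $\omega_k:=0$ elsewhere. Then $|\omega_k|\le\varepsilon_k\delta_k$, and for $w\in\Omega_k$,
$$\nabla\omega_k(w)\in\sum_i\theta_i(w)[0,1]Q_i+\varepsilon_k\delta_k(w)B.\tag{3}$$
Hence $\omega_k$ is continuous and $(M+1)$-Lipschitz. The radii are at most $\varepsilon_k$, so (a) holds. For $w\in K\cap\Omega_k$, the factors $[0,1]$ can be omitted in (3) and $\sum_i\theta_i(w)=1$, which gives (b).

If $k\ge2$ and $w\in B_i$, then
$$Q_i\subset\sigma(a_i)+\varepsilon_kB\subset\nabla\omega_{k-1}(a_i)+5\varepsilon_kB\subset\nabla\omega_{k-1}(w)+7\varepsilon_kB,$$
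and (c) follows from (3).

Finally, $w\in B_i$ implies $B_i\subset B(w,2\delta_k(w))$, and $\delta_k(w)\le|w-\bar w|$ when $\bar w\notin\Omega_k$. Since $D$ is bounded and has a closed graph, $\langle\sigma(w'),u\rangle\to0$ as $w'\to\bar w$ in $K$, for each $u\in L(\bar w)$. So (3) gives (d).

*The map $f$.* Set
$$f:=\sum_{k\ge1}(\omega_k-\omega_{k+1})y_k.$$
By (a), the series converges uniformly and $f$ is bounded. One has $\nabla\omega_k=0$ almost everywhere off $\Omega_k$. Therefore (c) holds almost everywhere on $W$, and (d) shows that each $\omega_k$ is adapted.

Fix a unit vector $u$ and put $p_k:=\langle\nabla\omega_k,u\rangle$. By (c),
$$|p_k-p_{k+1}|\le|p_k|-|p_{k+1}|+16\varepsilon_{k+1}\quad\text{a.e.}$$
Summing, we get
$$\sum_{k\ge m}|p_k-p_{k+1}|\le|p_m|+16\varepsilon_m\quad\text{a.e.}\tag{4}$$
For $m=1$ this bounds the Lipschitz constants of the partial sums, so $f$ is Lipschitz.

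Suppose $u\in L(w)$. For all large $m$ we have $|p_m|\le3\varepsilon_m$ almost everywhere near $w$. This follows from (a) if $w\notin K$, from (b) if $w\in K\cap\Omega_m$, and from (d) if $w\notin\Omega_m$. By (4), the difference quotients in the direction $u$ of the tail $\sum_{k\ge m}(\omega_k-\omega_{k+1})y_k$ are bounded by $57\varepsilon_m$ near $w$. The remaining finite sum is adapted. By Cauchy's criterion, $f$ is adapted.

*Proof of (2).* If $\sigma$ is continuous at $w\in K$, then $0<\rho_k(w)\le\varepsilon_k$ for all $k$. Let $k=k(t)$ be the first index with $\rho_k(w)\le t$. It tends to infinity as $t\to0_+$. Since $t<\rho_{k-1}(w)$, (b) gives
$$\Big|\frac{\omega_{k-1}(w+tu)-\omega_{k-1}(w)}t-\langle\sigma(w),u\rangle\Big|\le3\varepsilon_{k-1}.$$
Since $\rho_k(w)\le t$ and $\rho_k(w+tu)\le2t$, (a) gives $|\omega_{k+1}(w+tu)-\omega_{k+1}(w)|\le3\varepsilon_{k+1}t$. It remains to note that $(y^*_{k-1}+y_k^*)\circ f=\omega_{k-1}-\omega_{k+1}$. □

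Countably many selections suffice to describe all the spaces $L(w)$. For $I\subset\{1,\dots,d\}$ and an integer $M\ge1$, let $K_{I,M}$ be the set of $w$ such that, for each $i\in I$, some vector of $MD(w)$ has coordinate $1$ at $i$ and coordinate $0$ at the other indices of $I$. This set is closed. Choose such a vector $\sigma_i(w)$ for each $w\in K_{I,M}$, and put
$$A(w)u:=(\langle\sigma_i(w),u\rangle)_{i\in I}.$$
For $I=\varnothing$ we have $K_{I,M}=W$ and $A=0$. We call $w$ *exact* for $(I,M)$ if $w\in K_{I,M}$ and $\dim\operatorname{span}D(w)=|I|$.

**Lemma 9** *Every $w\in W$ is exact for some $(I,M)$. For such a pair, $\ker A(w)=L(w)$ and the maps $\sigma_i:K_{I,M}\to W$ are continuous at $w$.*

*Proof* Choose $I$ so that the coordinate projection from $\operatorname{span}D(w)$ to $\mathbb R^I$ is bijective. As $D(w)$ is absorbing in its span, $w\in K_{I,M}$ for large $M$. If $w$ is exact, the $\sigma_i(w)$ form a basis of this span. A cluster point of $\sigma_i(w')$ as $w'\to w$ lies in $MD(w)$ and has the same $I$-coordinates as $\sigma_i(w)$. It therefore equals $\sigma_i(w)$. □

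The next maps will supply normals. Fix $(I,M)$ and write $K:=K_{I,M}$. For each $j\ge1$ take a finite $1/j$-net in
$$\{w\in E\setminus K:|w|\le j,\ d(w,K)\le1/j\}.$$
Enumerate the union of these nets without repetitions as $(a_n)$. This family may be finite or empty. It has no accumulation point outside $K$, and it accumulates at each point of $K\cap\operatorname{cl}(E\setminus K)$.

Choose disjoint balls $B[a_n,r_n]$ with $0<r_n\le\min\{1/n,d(a_n,K)/2\}$, and let $b_n\in K$ be a nearest point to $a_n$. Fix a smooth function $\beta:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put $s_n:=r_n/n$ and
$$\nu_n(u):=\big(|A(b_n)u|^2+n^{-2}|u|^2\big)^{1/2},\qquad\beta_n(w):=s_n\,\beta\big(\nu_n(w-a_n)/s_n\big).$$
The function $\beta_n$ is smooth and is supported in the ellipsoid $\Sigma_n:=\{\nu_n(\cdot-a_n)\le s_n\}\subset B[a_n,r_n]$.

**Lemma 10** *The map $g:=\sum_n\beta_ny_n$ is bounded and adapted.*

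*Proof* The supports are disjoint, $0\le\beta_n\le1$, and $|\langle\nabla\beta_n,u\rangle|\le\|\beta'\|_\infty\nu_n(u)$. So $g$ is bounded and Lipschitz. Off $K$ the sum is locally finite, and $g$ is smooth there.

Let $w\in K$ and $u\in L(w)$. If $\Sigma_n$ meets $B(w,r)$, then $|a_n-w|\le2r$ and $|b_n-w|\le4r$. Any fixed $\Sigma_n$ misses $B(w,r)$ for small $r$. As $D$ has a closed graph, $\nu_n(u)\to0$ as $r\to0$, uniformly over the indices for which $\Sigma_n$ meets $B(w,r)$. Hence $g'(w)u=0$. □

**Theorem 11** *Let $Y$ be infinite dimensional and let $E\subset W$ be pathwise soft. There is a Lipschitz map $f:W\to Y$ such that $E_f$ is soft at each of its points. Moreover, for $w\in E$, the cone $T(E_f,(w,f(w)))$ is the graph of a linear map from $N_L(E,w)^\perp$ to $Y$.*

*Proof* For each $(I,M)$ take the map of Lemma 10, together with the maps given by Proposition 8 for the selections $\sigma_i$, $i\in I$. Build these countably many maps on pairwise disjoint subsequences of the biorthogonal system. Let $f$ be their sum, with positive weights chosen so that the weighted sup norms and Lipschitz constants are summable. Then $f$ is adapted, and each $y_k^*$ annihilates all summands except possibly one.

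Fix $w\in E$ and put $s:=(w,f(w))$. Choose $(I,M)$ for which $w$ is exact, and write $K:=K_{I,M}$. Let $P$ be the graph of $f'(w):L(w)\to Y$.

*Step 1: $T(E_f,s)=P$ and $N_L(E_f,s)\subset P^\perp$.* If $u\notin L(w)$, then $\langle\sigma_i(w),u\rangle\ne0$ for some $i$. The functionals in (2) are bounded and weak* null, so the quotients $(f(w+tu)-f(w))/t$ have no norm cluster point. Hence $T(E_f,s)\subset P$.

Let $u\in L(w)$, $w_n\to w$ in $E$ and $t_n\to0_+$. There are $u_n\to u$ with $w_n+t_nu_n\in E$, and
$$v_n:=\big(u_n,\ (f(w_n+t_nu_n)-f(w_n))/t_n\big)\to v:=(u,f'(w)u).$$
Taking $w_n=w$ gives $P\subset T(E_f,s)$.

Now let $s^*$ be the weak* limit of a sequence $s_n^*\in N_F^{\eta_n}(E_f,(w_n,f(w_n)))$ with $\eta_n\to0$. If the $t_n$ are chosen small enough, then $\langle s_n^*,v_n\rangle\le(\eta_n+1/n)\|v_n\|$ for large $n$. The sequence $(s_n^*)$ is bounded, so $\langle s^*,v\rangle\le0$. As $P$ is a subspace, $s^*\in P^\perp$.

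*Step 2: $P^\perp\subset N_L(E_f,s)$.* Let $(w^*,y^*)\in P^\perp$ and $\Theta:=w^*+y^*\circ f$. This function is adapted, and $\Theta'(w)=0$ on $L(w)$. The limit in Definition 7 is uniform on the unit sphere of $L(w)$, by compactness. Splitting increments along $L(w)=\ker A(w)$ and its orthogonal complement, we find $\kappa>0$ and a function $\mu(r)\to0$ as $r\to0_+$ such that
$$|\Theta(w')-\Theta(w'')|\le\kappa|A(b)(w'-w'')|+\mu(r)|w'-w''|\tag{5}$$
for $w',w''\in B(w,r)$ and $b=w$. Since $A$ is continuous at $w$, we can enlarge $\mu$ so that (5) holds for all $b\in K\cap B(w,r)$.

Suppose first that $w\in\operatorname{cl}(E\setminus K)$. Along a subsequence, $a_n\to w$, and then $b_n\to w$. By (5) there are $\mu_n\to0$ such that
$$\Theta-\Theta(a_n)\le\kappa s_n+\mu_n|\cdot-a_n|\quad\text{on }\Sigma_n.$$
The function $\Theta+(\kappa+1)\beta_n-\mu_n|\cdot-a_n|$ is thus larger at $a_n$ than on the boundary of $\Sigma_n$. Its maximum over $E\cap\Sigma_n$ is therefore attained at a point $a_n'$ interior to $\Sigma_n$.

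By biorthogonality, $(\kappa+1)\beta_n=\psi_n\circ f$, where $\psi_n$ is a fixed multiple of the functional attached to $\beta_n$. The sequence $(\psi_n)$ is weak* null. By Lemma 5,
$$(w^*,y^*+\psi_n)\in N_F^{\mu_n}(E_f,(a_n',f(a_n'))).$$
As $a_n'\to w$, we get $(w^*,y^*)\in N_L(E_f,s)$.

Suppose now that $E\subset K$ near $w$, and that $(w^*,y^*)\notin N_L(E_f,s)$. There is $\varepsilon>0$ such that $(w^*,y^*)\notin N_F^\varepsilon(E_f,(a,f(a)))$ for all $a\in E\cap B(w,\varepsilon)$. Take $r\in(0,\varepsilon)$ with $\mu(r)<\varepsilon$ and $E\cap B(w,r)\subset K$.

We build an ascent curve by the usual discrete scheme (compare [11]). For an integer $m\ge1$, put $h:=r/(2m)$ and $w_0:=w$. For $j<m$, let $w_{j+1}$ maximize $\Theta-\varepsilon|\cdot-w_j|$ on $E\cap B[w_j,h]$. By Lemma 5 it lies on the boundary sphere, so $\Theta(w_{j+1})\ge\Theta(w_j)+\varepsilon h$. As $m\to\infty$, a subsequence of the resulting polygonal paths converges to a 1-Lipschitz curve $\gamma:[0,r/2]\to E\cap B[w,r/2]$ with
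$$\Theta(\gamma(r/2))-\Theta(\gamma(0))\ge\varepsilon r/2.$$
But $\gamma$ lies in $K$, and $A(\gamma(t))\gamma'(t)=0$ almost everywhere by (1). Taking $b=\gamma(t)$ in (5) gives $|(\Theta\circ\gamma)'|\le\mu(r)<\varepsilon$ almost everywhere, a contradiction.

Thus $N_L(E_f,s)=P^\perp=N(E_f,s)$. □

## 4 Liftings of Arbitrary Sets

When $Y$ fails the RNP, all tangents can be removed. Lemma 4 lets us replace a slope by an average of new slopes, but these may be linearly dependent. The next lemma arranges them so that an interval sees essentially one of them at most, apart from their average and one auxiliary vector.

**Lemma 12** *Let $\varepsilon\in(0,1/2]$, and let $y,z_0,\dots,z_m$ be vectors of norm at most one with $\|y-m^{-1}(z_1+\dots+z_m)\|\le\varepsilon$. One can split $[0,1]$ into finitely many intervals, at least three, with labels in $\{0,\dots,m\}$. The first interval, the last one, and one of any two adjacent intervals have label $0$. The step function $p$ equal to $z_j$ on the intervals with label $j$ satisfies:*

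(a) $\|\int_0^1p-y\|\le4\varepsilon$;

(b) *its mean over an initial or final segment of $[0,1]$ is within $5\varepsilon$ of $[y,z_0]$;*

(c) *its mean over any subinterval is within $5\varepsilon$ of $\operatorname{co}\{y,z_0,z_j\}$ for some $j$.*

*Proof* Put $\theta:=\varepsilon/(2m)$ and take $N$ with $(1-\theta)^N\le\varepsilon$. Perform $N$ steps of the Cantor construction, removing the middle fraction $\theta$ of each interval. Give the gaps removed at step $l$ the label in $\{1,\dots,m\}$ congruent to $l$ modulo $m$. Give the remaining intervals the label $0$. Call the intervals left after step $l$ the *cells* of level $l$.

In a cell of level $l$, the successive generations of gaps occupy the proportions $\theta,\theta(1-\theta),\dots$, and label $0$ occupies the proportion $\lambda:=(1-\theta)^{N-l}$. Let $\bar z$ be the mean of $z_1,\dots,z_m$. Sums of cyclically consecutive vectors $z_j-\bar z$ have norm at most $2m$. By Abel summation, the mean of $p$ on the cell is within $2m\theta+\varepsilon=2\varepsilon$ of $(1-\lambda)y+\lambda z_0$. The case $l=0$ gives (a).

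An initial segment of a cell consists of whole cells, at most one part of a cell of level $N$, and parts of gaps. Each of these gaps follows its own whole cell, which is $(1-\theta)/(2\theta)$ times as long. They therefore occupy a proportion at most $3\theta$. The mean on the segment is thus within $2\varepsilon+6\theta\le5\varepsilon$ of $[y,z_0]$. Final segments are symmetric, and (b) follows.

For (c), take the smallest cell containing the interval. If it has level $N$, the mean is $z_0$. Otherwise the interval consists of a final segment of the left subcell, a part of the middle gap and an initial segment of the right subcell, some of which may be empty. □

**Proposition 13** *If $Y$ fails the RNP, there are $c>0$ and a Lipschitz map $f:W\to Y$ such that, for all $w,u\in W$ and $y\in Y$,*
$$\liminf_{t\to0_+}\Big\|\frac{f(w+tu)-f(w)}t-y\Big\|\ge c|u|.\tag{6}$$

*Proof* Let $\Gamma$ and $\delta$ be as in Lemma 4. We shall choose successively finite subsets of $\Gamma$, called *blocks*. Each vector of a block will be at distance at least $\delta$ from the span of all earlier blocks.

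Let $V$ be the span of finitely many initial blocks, and let $v_1,\dots,v_k$ belong to distinct later blocks. Then
$$\sum_{j=1}^k|a_j|\le\big((1+1/\delta)^k-1\big)\,d\Big(\sum_{j=1}^ka_jv_j,\ V\Big).\tag{7}$$
Indeed, call this distance $e$. The coefficient of the latest vector is at most $e/\delta$ in absolute value, and deleting that term leaves a distance at most $(1+1/\delta)e$. So (7) follows by induction.

For $i=1,\dots,d$ we define 1-periodic step functions $p_n^i:\mathbb R\to\Gamma$, with partitions into intervals called the *pieces* of stage $n$. At stage $0$ there is one piece per period, and the constant value of $p_0^i$ forms a new block. Put $\varepsilon_n:=2^{-n}$, and let $\ell_n$ be the least length of a piece of stage $n$, over all $i$.

At stage $n\ge1$, treat in turn each index $i$ and each piece in $[0,1]$ of $p^i_{n-1}$. Let $y$ be the value on that piece. By Lemma 4, choose a new block $\{z_1,\dots,z_m\}$, listed with repetitions if necessary, whose mean is within $\varepsilon_n$ of $y$. Then choose a new block $\{z_0\}$. Cut the piece into equal *tiles* of length at most $\varepsilon_n\ell_{n-1}$. On each tile put a rescaled copy of the partition and the function given by Lemma 12 for $\varepsilon=\varepsilon_n$. This defines $p_n^i$.

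An interval $J$ is a union of whole tiles and at most two partial ones. By Lemma 12(a),
$$\Big\|\int_J(p_n^i-p_{n-1}^i)\Big\|\le4\varepsilon_n|J|+4\varepsilon_n\ell_{n-1}.\tag{8}$$
Hence $f_i(t):=\lim_n\int_0^tp_n^i$ exists and is 1-Lipschitz.

The numbers $\ell_n$ decrease to zero. Suppose $\ell_n\le|J|<\ell_{n-1}$ with $n\ge2$. Summing (8) over the stages after $n$, we see that the difference quotient of $f_i$ across $J$ is within $8\varepsilon_n$ of the mean of $p_n^i$ on $J$. The interval $J$ overlaps at most two pieces of stage $n-1$, and these are adjacent. On its intersection with either piece, use Lemma 12(c) if the intersection lies in one tile, and Lemma 12(b) otherwise. The quotient is then within $13\varepsilon_n$ of a set
$$\operatorname{co}\{y,z_0,z_j,\ y',z_0',z'_{j'}\}.$$

These vectors were chosen for the index $i$ at stages $n-1$ and $n$. Any two of them are equal or lie in different blocks. For $y$ and $y'$, this holds because one of two adjacent pieces has label $0$, so that its value is a block by itself. For the other pairs it holds by construction.

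Set $f(w):=\sum_if_i(w_i)$. Fix $w$ and $u$, and put $q(t):=(f(w+tu)-f(w))/t$. As $t\to0_+$, the vector $q(t)$ is within $o(1)$ of a linear combination of at most $6d$ vectors. They come from distinct blocks whose stages tend to infinity, and the absolute values of their coefficients sum to $\sum_i|u_i|\ge|u|$. Put $2c:=(1+1/\delta)^{-6d}$. By (7),
$$\liminf_{t\to0_+}d(q(t),V)\ge2c|u|$$
for every span $V$ of finitely many initial blocks.

Each $q(t')$ lies in the closure of the union of these spans, so $\liminf_{t\to0_+}\|q(t)-q(t')\|\ge2c|u|$. If (6) failed, the triangle inequality would contradict this for a suitable $t'$. □

For $d=1$ we obtain a criterion for the RNP which asks for a single tangent at a single point.

**Corollary 14** *A Banach space $Y$ has the RNP if, and only if, the graph of every Lipschitz map $\mathbb R\to Y$ has a nonzero contingent vector at some point.*

A small perturbation now fills the limiting normal cones.

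**Theorem 15** *Suppose $Y$ fails the RNP. For every closed set $E\subset W$ there is a Lipschitz map $h:W\to Y$ such that, at every $s\in E_h$,*
$$T(E_h,s)=\{0\},\qquad N_L(E_h,s)=W^*\times Y^*.$$
*In particular, $E_h$ is soft at each of its points.*

*Proof* Take $f$ and $c$ from Proposition 13, and $(y_n,y_n^*)$ from Lemma 3. Let $\mathcal G$ be the complete metric space of bounded $(c/2)$-Lipschitz maps $W\to Y$, with the uniform distance. By (6), all contingent cones of $E_{f+g}$ are trivial when $g\in\mathcal G$.

For $a\in E$ and $k\ge1$, let $O(a,k)$ be the set of $g\in\mathcal G$ for which there are $n\ge k$ and $r\in(0,1/k)$ with
$$\max_{|w-a|=r}\langle y_n^*,(f+g)(w)-(f+g)(a)\rangle<-cr/7.\tag{9}$$
This set is open. To see that it is dense, fix $g\in\mathcal G$ and a small $r>0$. Let $\pi$ be the metric projection onto $B[a,r]$ and put $R(w):=a+w-\pi(w)$. The map $R$ is nonexpansive, equals $a$ on the ball, and moves points by at most $r$. Thus
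$$g_n:=g\circ R+\tfrac c6\,(r-|\cdot-a|)_+\,y_n$$
belongs to $\mathcal G$, and $\|g_n-g\|_\infty\le cr$. On the sphere, $g_n(w)-g_n(a)=-(cr/6)y_n$. Since $y_n^*\to0$ uniformly on the compact set $f(B[a,r])$, the map $g_n$ satisfies (9) for large $n$.

By Baire's theorem, some $g$ belongs to $O(a,k)$ for all $k$ and all $a$ in a countable dense subset of $E$. Put $h:=f+g$. Given $(w^*,y^*)$, let $\kappa>0$ be a Lipschitz constant of $w^*+y^*\circ h$. With $n$ and $r$ as in (9), the function
$$w^*+\big(y^*+(7\kappa/c)y_n^*\big)\circ h$$
is larger at $a$ than on the sphere of radius $r$ about $a$. It therefore has a local maximizer on $E$ in $B(a,r)$. Let $k\to\infty$ and let $a$ tend to a given $w\in E$. Lemma 5 yields $(w^*,y^*)\in N_L(E_h,(w,h(w)))$. □

## 5 Coderivatives of Compositions

In this section $X$ and $Z$ are finite dimensional and $H:X\rightrightarrows Z$ has a closed graph.

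**Definition 16** A *soft factorization* of $H$ through $Y$ is a pair of closed multimaps $F:X\rightrightarrows Y$, $G:Y\rightrightarrows Z$ with $H=G\circ F$, such that:

(i) $F$ and $G$ are soft at every point of their graphs;

(ii) the resolvent $C$ has a locally Lipschitz selection $\phi$ on $H$;

(iii) for all $(x,z)\in H$ and $y=\phi(x,z)$,
$$D_L^*H(x,z)\subset D_L^*F(x,y)\circ D_L^*G(y,z).\tag{10}$$

Requiring (10) spares us the choice of a qualification condition. Given (ii), it holds whenever $G$ is linear and continuous [13, Corollary 46]. It also holds whenever $Y$ is Asplund and $F$, $G$ are allied at the points concerned [13, Theorem 42].

**Theorem 17** *Let $X$, $Z$ be finite dimensional, let $H:X\rightrightarrows Z$ be closed, and let $Y$ be a Banach space with $\dim Y\ge\dim Z$.*

(a) *If $Y$ is finite dimensional, $H$ has a soft factorization through $Y$ if, and only if, $H$ is everywhere soft.*

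(b) *If $Y$ is infinite dimensional and has the RNP, $H$ has a soft factorization through $Y$ if, and only if, $H$ is pathwise soft.*

(c) *If $Y$ fails the RNP, $H$ always has a soft factorization through $Y$.*

*When a factorization exists, one can take $G$ to be a continuous linear surjection and $C$ to be single-valued and Lipschitz on $H$. One can also arrange that, at every point, the graph of the right-hand side of (10) is the linear span of the graph of $D_L^*H(x,z)$ in case (b), and is $Z^*\times X^*$ in case (c).*

*Proof* We first construct the factorizations. Up to an isomorphism, $Y=Z\times Y_1$. The space $Y_1$ is infinite dimensional in case (b) and fails the RNP in case (c). Put $W:=X\times Z$ and $E:=H$. For a Lipschitz map $f:W\to Y_1$, define
$$F(x):=\{(z,f(x,z)):z\in H(x)\},\qquad G(z,y_1):=z.$$
Then $H=G\circ F$, the graph of $F$ is $E_f$, and $C(x,z)=\{(z,f(x,z))\}$ on $H$. The linear map $G$ is soft, so only the softness of $E_f$ is needed. It is obtained with $f=0$ in case (a), from Theorem 11 in case (b), and from Theorem 15 in case (c).

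The right-hand side of (10) sends $z^*$ to the set of $x^*$ such that $(x^*,-z^*,0)$ is a limiting normal to $E_f$. In case (b), by Theorem 11, this means that $(x^*,-z^*)\in N_L(H,(x,z))^{\perp\perp}$. In case (c) it always holds. This proves the last assertion.

Conversely, let a soft factorization be given. By (ii), the resolvent is lower semicontinuous with a linear rate at each point $((x,z),\phi(x,z))$. If $Y$ is finite dimensional, this implies $D^*F(x,y)\circ D^*G(y,z)\subset D^*H(x,z)$ by [13, Proposition 36(a)]. Together with (i) and (10), it gives $D_L^*H(x,z)\subset D^*H(x,z)$. So $H$ is soft.

Now suppose that $Y$ has the RNP, and let $\gamma:[0,1]\to X\times Z$ be Lipschitz. The map $\phi\circ\gamma$ is Lipschitz on the compact set $\gamma^{-1}(H)$, which we may assume nonempty. Extend it by affine interpolation to a Lipschitz curve $\eta$ in $Y$. Almost every $t\in\gamma^{-1}(H)$ is a two-sided accumulation point of this set at which $\gamma'(t)=(u,v)$ and $\eta'(t)$ exist. Writing $\gamma(t)=(x,z)$ and $\eta(t)=y$, we then have
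$$\pm(u,\eta'(t))\in T(F,(x,y)),\qquad\pm(\eta'(t),v)\in T(G,(y,z)).$$
Let $(x^*,-z^*)\in N_L(H,(x,z))$. By (10) and (i), there is $y^*$ with $(x^*,-y^*)\in N(F,(x,y))$ and $(y^*,-z^*)\in N(G,(y,z))$. Hence
$$\langle x^*,u\rangle=\langle y^*,\eta'(t)\rangle=\langle z^*,v\rangle,$$
and $H$ is pathwise soft. □

If $H$ is a locally Lipschitz function, the factor $F$ constructed above is a locally Lipschitz single-valued map. The second example of Section 2 gives the following consequence.

**Corollary 18** *Let $h:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Then $h$ is path differentiable if, and only if, $h=G\circ F$ for an everywhere soft, locally Lipschitz map $F:\mathbb R^n\to\ell_2$ and a continuous linear form $G$. With $c_0$ in place of $\ell_2$, every locally Lipschitz $h$ has such a representation.*

*Example* The three classes in Theorem 17 are distinct already for $X=Z=\mathbb R$. The function $|\cdot|$ is pathwise soft, but it is not soft at $0$. Next, let $K\subset\mathbb R$ be compact, nowhere dense and of positive measure, and put $h(x):=\int_0^x1_K$. Then $\partial_Ch=[0,1]$ at every density point of $K$, so $h$ is not path differentiable. It has a soft factorization through $c_0$, but through no space with the RNP.

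The finite dimensionality assumed in [13, Proposition 36(a), Corollary 45 and Proposition 51(a)] cannot be replaced by any weaker assumption on the Banach space $Y$, as our last statement shows.

**Corollary 19** *Let $Y$ be any infinite dimensional Banach space. There are an everywhere soft Lipschitz map $F:\mathbb R\to Y$ and a continuous linear form $G$ such that $H:=G\circ F$ is not soft at $x=0$, and each of the relations*
$$D^*F\circ D^*G\subset D^*H,\qquad D_L^*F\circ D_L^*G=D_L^*H,\qquad D^*F+D^*(-F)\subset D^*(F+(-F))$$
*fails there.*

*Proof* Apply the construction in the proof of Theorem 17 to $H:=|\cdot|$, taking $f$ from Theorem 11, which is valid in every infinite dimensional space. The limiting normals to $H$ at the origin span $\mathbb R^2$. So the contingent and limiting coderivatives of $\pm F$ at $x=0$ send every $y^*$ to $\mathbb R$. Those of $H$ and of the zero map have bounded values. □
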